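# Exact learning rates of the least square algorithm with coefficient regularization in polynomial spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning theory; Coefficient regularization; Rate of convergence; Lower bound; Runge phenomenon

**Abstract.** Zhang, Cao and Xu studied a least square algorithm on $[-1,1]$ with three controls: the degree $d$, a uniform bound on the polynomials, and a penalty $\lambda\sum a_j^2$ on their monomial coefficients. This paper asks whether the penalty can replace the choice of the degree. For uniform inputs and regression functions of smoothness $s$, we find the exact order of the risk in terms of $d$, $\lambda$ and the sample size $n$. If the degree is too large by any power of $n$, the tuned algorithm has rate exactly $(\log n/n)^{2s/(2s+1)}$. The uniform bound is essential here. Without it the variance explodes beyond an explicit threshold, and for $d\ge n$ the best rate is exactly $(\log n)^{-2s}$.

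## 1. Introduction

Polynomial regression is often run with a generous degree, and a ridge penalty is trusted to prevent overfitting. This paper determines what that practice costs.

Zhang, Cao and Xu [20] minimized a penalized least square risk over uniformly bounded polynomials. They gave an upper bound of order $(\log n/n)^{2k/(2k+1)}$ for regression functions with a Lipschitz $k$-th derivative. In their analysis the degree is tuned, and $\lambda$ is built from the Jackson operator of the unknown function so as to make the penalty negligible. Lin et al. [12] showed for polynomial kernels that the penalty is unnecessary once the degree is tuned. We ask the converse. *Is the degree unnecessary once the penalty is tuned, and does the uniform bound then matter?*

Wein and Wojtowytsch [18] consider very high degrees for exact interpolation and relate this penalty to the Hardy space. For unpenalized least squares with uniform inputs, stability is known when $d^2\le cn/\log n$ [7], and exponential ill-conditioning when $d\asymp n^\gamma$ with $\gamma>1/2$ [19]. The equispaced analogue goes back to [8]. We know of no earlier matching bounds for the penalized algorithm at general degrees.

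Let $X=[-1,1]$ and let $\mu$ be the uniform probability measure on $X$. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be an independent sample from a distribution with regression function $m(x)=\mathbf E\{y\mid x\}$. We write $\|\cdot\|$ for the norm of $L_2(\mu)$ and $\|\cdot\|_\infty$ for the maximum norm on $X$. The empirical measure of the inputs is $\hat\mu$, and $\|\cdot\|_n$ is the norm of $L_2(\hat\mu)$. The risk $\mathcal E(f)=\mathbf E(f(x)-y)^2$ satisfies $\mathcal E(f)-\mathcal E(m)=\|f-m\|^2$.

**Definition 1.** Let $M,H>0$ and $s=k+\alpha$, where $k\ge0$ is an integer and $0<\alpha\le1$. The class $\mathcal P$ consists of the distributions for which $x$ has law $\mu$, $|y|\le M$, and
$$|m^{(k)}(x)-m^{(k)}(x')|\le H|x-x'|^\alpha,\qquad x,x'\in X.$$

Let $\mathcal H_d$ be the space of real polynomials $f(x)=\sum_{j=0}^da_jx^j$. Put $a(f)=(a_0,\dots,a_d)^T$ and $\|f\|_a=\|a(f)\|_2$. Fix $B\ge M$ and let $\mathcal F_d=\{f\in\mathcal H_d:\|f\|_\infty\le B\}$. For $d\ge1$ and $0<\lambda\le1$, the estimator of [20] is
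$$f_{\mathbf z}=\arg\min_{f\in\mathcal F_d}\Big\{\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\|f\|_a^2\Big\}.\tag{1}$$
The minimizer over all of $\mathcal H_d$ is denoted by $\tilde f_{\mathbf z}$. It is ordinary polynomial ridge regression. We study
$$R=\sup_{\mathcal P}\mathbf E\|f_{\mathbf z}-m\|^2,\qquad \tilde R=\sup_{\mathcal P}\mathbf E\|\tilde f_{\mathbf z}-m\|^2$$
in terms of
$$L=\log\frac e\lambda,\qquad \ell=\min(d,L),\qquad D=\min(d,n),\qquad N=\ell\log\frac{eD}{\ell}.$$
The positive constants $c,C$, those implied by $\asymp$, and the meaning of "large $n$" depend only on $s,H,M,B$.

**Theorem 1.** *Whenever $\ell\le n$,*
$$R\asymp \ell^{-2s}+\frac{\ell}{n}\log\frac{eD}{\ell}.$$
*The lower bound also holds for $\tilde R$.*

Thus the algorithm resolves only $\ell$ oscillations of the regression function, but pays for $N$ parameters. The next theorem shows when the uniform bound can be removed.

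**Theorem 2.** *There are constants $c_1,C_1>0$ such that the following hold for large $n$.*

(i) *If $\ell D\le c_1n\log n$, then $\tilde R\asymp\ell^{-2s}+N/n$.*

(ii) *If $\ell D\ge C_1n\log n$, then $\tilde R\ge\frac12M^2\exp\{c\min(\ell,n)D/n\}$.*

Together they give the best rate at every degree.

**Corollary 1.** *Let $\Lambda=\log\big(e+Dn^{-1/(2s+1)}\big)$. For large $n$ and all $d\ge1$,*
$$\inf_{e^{1-n}\le\lambda\le1}R\asymp d^{-2s}+\Big(\frac\Lambda n\Big)^{\frac{2s}{2s+1}},$$
$$\inf_{0<\lambda\le1}\tilde R\asymp d^{-2s}+\Big(\frac\Lambda n\Big)^{\frac{2s}{2s+1}}+\Big(\frac D{n\log n}\Big)^{2s}.$$

Section 2 collects the approximation tools. Section 3 applies the results to particular parameters. Theorem 1 is proved in Section 4, and Theorem 2 and Corollary 1 in Section 5. Section 6 concludes.

## 2. Approximation by polynomials with small coefficients

We write $T_p$ for the Chebyshev polynomial of degree $p$. The first lemma lists classical inequalities.

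**Lemma 1** (See [2,4,10]). *Let $P\in\mathcal H_K$.*

(a) *(Bernstein) $|P'(x)|\le K(1-x^2)^{-1/2}\|P\|_\infty$ for $|x|<1$, and*
$$\|P\|_a\le\max_{|z|=1}|P(z)|\le(1+\sqrt2)^K\|P\|_\infty.$$

(b) *(Markov) $\|P^{(j)}\|_\infty\le K^{2j}\|P\|_\infty/j!$ for $j\ge1$.*

(c) *(Pólya) If $P$ is monic of degree $K\ge1$ and $t>0$, the set of real $x$ with $|P(x)|\le t^K$ has length at most $4t$.*

(d) *(Hilbert) $\|P\|^2\le\pi\|P\|_a^2$.*

**Lemma 2.** *For each distribution in $\mathcal P$ there is $g\in\mathcal F_d$ of degree at most $\ell$ such that*
$$\|m-g\|_\infty\le\eta,\qquad\sqrt\lambda\,\|g\|_a\le\eta,\qquad\text{where }\eta=C\ell^{-s}.$$

**Proof.** Let $j=\lfloor\ell/2\rfloor$. Jackson's theorem [9] gives $Q\in\mathcal H_j$ with $\delta:=\|m-Q\|_\infty\le C(j+1)^{-s}$; for $j\le k$ take $Q=0$. Then $g=MQ/(M+\delta)$ satisfies $\|g\|_\infty\le M$ and $\|m-g\|_\infty\le2\delta$. By Lemma 1(a),
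$$\lambda\|g\|_a^2\le M^2e^{1-\ell}(1+\sqrt2)^{\ell}\le eM^2e^{-\ell/10}.\qquad\square$$

**Lemma 3.** *For $K,j\ge1$, $P\in\mathcal H_K$ and $x\in X$,*
$$\|P^{(j)}\|\le\sqrt2\,\frac{(2K^2)^j}{j!}\|P\|,\tag{2}$$
$$\int|P'|\,d\mu\le CK\sqrt{\log 2K}\,\|P\|,\qquad P(x)^2\le\frac{CK\|P\|^2}{\sqrt{1-|x|+K^{-2}}}.\tag{3}$$

**Proof.** Let $\varphi$ be a unit vector of $L_2[0,1]$. The polynomial $t\mapsto\int_0^1P(x+t)\varphi(x)\,dx$ is bounded by $\|P\|_{L_2[-1,1]}$ on $[-1,0]$. Markov's inequality on that interval gives
$$\|P^{(j)}\|_{L_2[0,1]}\le(2K^2)^j\|P\|_{L_2[-1,1]}/j!.$$
By symmetry, (2) follows.

Expansion in Legendre polynomials gives $\int(1-x^2)P'^2d\mu\le K(K+1)\|P\|^2$. With (2) for $j=1$, we obtain
$$\int(1-|x|+K^{-2})P'^2d\mu\le10K^2\|P\|^2.$$
Both bounds in (3) follow from this by the Cauchy–Schwarz inequality. For the second, start from $P(x)^2\le\int_{-b}^b(P^2+2|PP'|)$ with $b=\max(|x|,1/2)$. □

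The next lemma rests on a theorem of Newman and Rivlin [13]. We recall the proof in [14].

**Lemma 4.** *For $f\in\mathcal H_d$ and $K\ge1$ there is $P\in\mathcal H_K$ with*
$$\|f-P\|_\infty\le2\sqrt{d+1}\,e^{-K^2/(2d)}\|f\|_a.$$

**Proof.** We have $x^j=\mathbf E\,T_{|S_j|}(x)$, where $S_j$ is a sum of $j$ independent random signs. By Hoeffding's inequality, discarding the terms with $|S_j|>K$ causes an error at most $2e^{-K^2/(2d)}$. Multiply by $|a_j|$ and sum. □

We measure capacity by the effective dimension (see [5]).

**Definition 2.** Let $\phi(x)=(1,x,\dots,x^d)^T$. For a finite measure $\omega$ on $X$, put
$$\Sigma_\omega=\int\phi\phi^Td\omega,\qquad\mathcal N(\omega,\lambda)=\operatorname{tr}\big[\Sigma_\omega(\Sigma_\omega+\lambda I)^{-1}\big].$$

As a function of $\omega$, this quantity is increasing, concave and subadditive, and it is at most the rank of $\Sigma_\omega$. Let $\mu_u$ be the restriction of $\mu$ to $[-1+u,1-u]$.

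The following proposition is related to the bound $O(\log d\,\log(1/\epsilon))$ for the $\epsilon$-rank of positive definite Hankel matrices [3]. We need the ratio $d/\ell$ inside the logarithm.

**Proposition 1.** *For $0<u\le1$,*
$$\mathcal N(\mu_u,\lambda)\le CL\log\frac eu,\qquad\mathcal N(\mu,\lambda)\le C\ell\log\frac{ed}\ell.$$
*If $\ell\le n$, then $\mathbf E\,\mathcal N(\hat\mu,\lambda)\le CN$.*

**Proof.** For a subspace $V\subset\mathbb R^{d+1}$, computing the trace separately on $V$ and $V^\perp$ gives
$$\mathcal N(\omega,\lambda)\le\dim V+\lambda^{-1}\int\operatorname{dist}(\phi(x),V)^2d\omega.\tag{4}$$
Let $Z$ be either $[1-2h,1-h]$ with $h\le1/2$, or $[1-h,1]$ with $h=L/d<1$. Consider the complex disc of radius $h$ about the midpoint of $Z$. On it $|z|\le1-h/2$ in the first case and $|z|\le1+h/2$ in the second. In both cases $h\|\phi(z)\|_2^2\le2e^{2L}$.

Let $V$ be spanned by the first $K=\lceil3L\rceil$ Taylor coefficients of $\phi$ at the midpoint. Cauchy's estimates and (4) give
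$$\mathcal N(\mu|_Z,\lambda)\le K+4^{1-K}e^{3L}\le CL.$$
The same holds for $-Z$. Using $h=1/2,1/4,\dots$, we cover $[-1+u,1-u]$ by $C\log(e/u)$ such intervals. This proves the first bound.

If $L<d$, take $u=L/d$ and add the two end intervals. If $L\ge d$, use the rank. This proves the second bound.

For $d\le n$ the last assertion follows by concavity. For $d>n$ we have $\ell=L$. Take $u=L/n$, apply concavity on $[-1+u,1-u]$, and bound the rest by the number of remaining inputs, whose mean is $L$. □

## 3. Applying to particular choices of the parameters

The minimax rate for smoothness $s$ is $n^{-2s/(2s+1)}$ [16]. By Corollary 1, algorithm (1) with $\lambda\ge e^{1-n}$ can attain it if and only if $d\asymp n^{1/(2s+1)}$. Sufficiency also follows from standard finite-dimensional bounds. The necessity of $d=O(n^{1/(2s+1)})$ is the new part.

For $s>1/2$, $\gamma_0=1/(2s+1)$ and $d=\lceil n^\gamma\rceil$ with $\gamma$ fixed, the tuned rates are as follows.

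| Degree | With the uniform bound | Without it |
|---|---|---|
| $0<\gamma\le\gamma_0$ | $n^{-2s\gamma}$ | $n^{-2s\gamma}$ |
| $\gamma_0<\gamma\le1-\gamma_0$ | $(\log n/n)^{2s/(2s+1)}$ | $(\log n/n)^{2s/(2s+1)}$ |
| $1-\gamma_0<\gamma<1$ | $(\log n/n)^{2s/(2s+1)}$ | $(n^{1-\gamma}\log n)^{-2s}$ |
| $\gamma\ge1$ | $(\log n/n)^{2s/(2s+1)}$ | $(\log n)^{-2s}$ |

The single choice $L=(n/\log n)^{1/(2s+1)}$ gives $R\asymp(\log n/n)^{2s/(2s+1)}$ for all $d\ge L$. It depends on $m$ only through $s$. In contrast, if $\lambda$ is a fixed negative power of $n$, no degree gives a rate better than $(\log n)^{-2s}$. This agrees with the logarithmic approximation errors found for analytic kernels in [15].

## 4. Proof of Theorem 1

The upper bound uses a known leave-one-out argument with leverage scores (see Agarwal and Gonen [1]).

**Proposition 2.** *If $\ell\le n$, then $R\le C(\ell^{-2s}+N/n)$.*

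**Proof.** Draw $n+1$ observations. Put
$$V_i(f)=(f(x_i)-y_i)^2,\qquad F(f)=\sum_{i=1}^{n+1}V_i(f)+n\lambda\|f\|_a^2.$$
Let $f^0$ minimize $F$, and let $f^i$ minimize $F-V_i$, over $\mathcal F_d$. Then $\mathbf EV_i(f^i)=\mathbf E\mathcal E(f_{\mathbf z})$.

Set $S=\sum_i\phi(x_i)\phi(x_i)^T+n\lambda I$, $h_i=\phi(x_i)^TS^{-1}\phi(x_i)$ and $v_i=a(f^i-f^0)$. Since $\mathcal F_d$ is convex,
$$v_i^TSv_i\le F(f^i)-F(f^0)\le V_i(f^i)-V_i(f^0)\le2(B+M)\sqrt{h_i\,v_i^TSv_i}.$$
Hence $V_i(f^i)\le V_i(f^0)+4(B+M)^2h_i$.

Now $\sum_ih_i\le\mathcal N(\hat\mu,\lambda)+1$, and $\sum_iV_i(f^0)\le F(g)$ for the polynomial $g$ of Lemma 2. Summing and taking expectations gives
$$\mathbf E\|f_{\mathbf z}-m\|^2\le2\eta^2+\frac{4(B+M)^2}{n+1}\big(\mathbf E\,\mathcal N(\hat\mu,\lambda)+1\big).$$
Apply Proposition 1. □

In the next two propositions, $\hat f$ denotes either $f_{\mathbf z}$ or $\tilde f_{\mathbf z}$.

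**Proposition 3.** *We have $\sup_{\mathcal P}\mathbf E\|\hat f-m\|^2\ge c\ell^{-2s}$.*

**Proof.** Let $K=\min(d,\lceil AL\rceil)$, with $A\ge1$ to be chosen. Take $y=m(x)=c_0K^{-s}\sin4\pi Kx$. This distribution lies in $\mathcal P$ for a small $c_0$ independent of $K$.

The interval $[-1/2,1/2]$ consists of $2K$ periods of $m$. A polynomial $P\in\mathcal H_K$ keeps its sign on at least $K$ of them, and $|m-P|\ge|m|$ on half of each of these. Thus
$$\|m-P\|_{L_2[-1/2,1/2]}\ge c_0K^{-s}/\sqrt8.$$
This suffices when $K=d$.

Otherwise $K\ge AL$. Comparison with the zero polynomial gives $\lambda\|\hat f\|_a^2\le M^2$. On $[-1/2,1/2]$, the terms of $\hat f$ of degree above $K$ therefore contribute at most $Me^{L/2}2^{-K}\le Me^{-K/6}$. For a large constant $A$ this is below $c_0K^{-s}/6$. Since $K\le2A\ell$, the result follows. □

The logarithm comes from a symmetry of the penalty: the substitution $x\mapsto x^q$ does not change $\|f\|_a$. Every dyadic scale near the endpoints can therefore fit noise at the same price. To pass from the fit to the risk we use the maximal decrease of the objective, in the spirit of [6].

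**Proposition 4.** *Suppose $\max(144,4\log n)\le\ell\le n$. Let $y=\pm M$ with equal probabilities, independently of $x$, so that $m=0$. Then $\mathbf E\|\hat f\|^2\ge cN/n$.*

**Proof.** The estimator maximizes
$$G(f)=\frac2n\sum_iy_if(x_i)-\|f\|_n^2-\lambda\|f\|_a^2$$
over a set containing $\mathcal F_d$.

*Step 1: a family of bumps.* Let $p=\lfloor\ell/24\rfloor\ge6$ and let $\xi_i$ be the zeros of $T_p$. The Hermite–Fejér polynomials
$$F_i(w)=(1-w\xi_i)\frac{T_p(w)^2}{p^2(w-\xi_i)^2}$$
have degree at most $2p-1$, are nonnegative on $X$, sum to $1$, and satisfy $F_i(\xi_i)=1$ (see [17]). Since $F_i\le\min\{1,2p^{-2}(w-\xi_i)^{-2}\}$, we have $\int_XF_i\,dw\le C/p$.

At least $p/12$ zeros lie in $[1/4,3/4]$. For these, Lemma 1(a) gives $F_i\ge1/2$ when $|w-\xi_i|\le1/(10p)$. Let $\Psi$ consist of the polynomials
$$\psi(x)=x^q(1-x^q)F_i(x^q),\qquad \xi_i\in[1/4,3/4],\quad q=2,4,\dots,2^J,$$
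where $J=\lfloor\log_2(D/(3p))\rfloor\ge\log(eD/\ell)$. Then $cN\le|\Psi|\le n$. Each $\psi$ is nonnegative on $X$ and has degree at most $3pq\le D$. Moreover,
$$\|\psi\|_a\le2(1+\sqrt2)^{2p+1}\le e^{\ell/8},\qquad\sum_{\psi\in\Psi}\psi(x)\le\sum_{j=1}^J\big(x^{2^j}-x^{2^{j+1}}\big)\le1.$$
Put $\nu_\psi=n/(pq)\ge1$. The substitution $w=x^q$ gives
$$c\nu_\psi\le n\int\psi^2d\mu\le n\int\psi\,d\mu\le C\nu_\psi.$$

*Step 2: the gain is large.* Let $S_\psi=\sum_iy_i\psi(x_i)$. Then $\mathbf ES_\psi^2\asymp\nu_\psi$ and $\mathbf ES_\psi^4\le C\nu_\psi^2$. Hölder's inequality gives $\mathbf E|S_\psi|\ge c\sqrt{\nu_\psi}$. For $0<t\le B$ define
$$f=t\sum_{\psi\in\Psi}\operatorname{sign}(S_\psi)\,\nu_\psi^{-1/2}\psi.$$
Then $f\in\mathcal F_d$ and $f^2\le t^2\sum_\psi\psi/\nu_\psi$ pointwise. Also $\lambda\|f\|_a^2\le t^2n^2e^{1-3\ell/4}\le et^2/n$. Therefore $\mathbf EG(f)\ge(ct-Ct^2)|\Psi|/n$. Taking $t$ to be a small constant yields
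$$\mathbf EG(\hat f)\ge c_0N/n.\tag{5}$$

*Step 3: a large gain needs a large norm.* Let $A\ge1$. Put $u=0$ if $d\le n$, and $u=L/(An)$ if $d>n$. Let
$$b=\frac1n\sum_{|x_i|\le1-u}y_i\phi(x_i).$$
At the other inputs use $2y_if(x_i)-f(x_i)^2\le M^2$. For every $f\in\mathcal H_d$ this gives
$$G(f)\le M^2\hat\mu\{|x|>1-u\}+A\|f\|^2+\sup_a\big\{2b^Ta-a^T(A\Sigma_{\mu_u}+\lambda I)a\big\}.$$
Since $\mathbf Ebb^T=M^2\Sigma_{\mu_u}/n$, the supremum has mean $M^2\mathcal N(\mu_u,\lambda/A)/(An)$. Proposition 1 gives $\mathcal N(\mu_u,\lambda/A)\le CN\log^2(eA)$, and $u\le N/(An)$. By (5),
$$A\,\mathbf E\|\hat f\|^2\ge\Big(c_0-\frac{C\log^2(eA)}A\Big)\frac Nn.$$
Take $A$ to be a large constant. □

**Proof of Theorem 1.** Proposition 2 is the upper bound. If $\ell\ge\max(144,4\log n)$, Propositions 3 and 4 give the lower bound for both estimators. Otherwise $N/n\le\ell\log(en)/n\le C\ell^{-2s}$, and Proposition 3 suffices. □

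## 5. Proof of Theorem 2

We first need a sampling inequality slightly beyond the usual stability range. Let
$$\Theta_K=\sup_{0\ne P\in\mathcal H_K}\|P\|^2/\|P\|_n^2.$$

**Lemma 5.** *For every $\varepsilon>0$ there is $\gamma\in(0,1)$ such that $\mathbf E\Theta_K^4\le n^\varepsilon$ whenever $n\ge n_0(\varepsilon)$ and $1\le K^2\le\gamma n\log n$.*

**Proof.** Let $b\in\{1,2,4,\dots\}$ satisfy $\tau:=n/b\ge100\log n$. Cut $X$ into $b$ zones of length $h=2/b$. Put
$$J=\lceil10K/\sqrt b\,\rceil\le1+\sqrt\gamma\,\tau,$$
and cut each zone into $4J$ equal cells. Let $E_b$ be the event that in every zone at least $J$ of the $2J$ even-numbered cells contain an input. For $\sqrt\gamma\le10^{-3}$ and large $n$,
$$\operatorname{Prob}(E_b^c)\le b\,4^Je^{-\tau/4}\le e^{-\tau/5}.$$

On $E_b$, choose $J$ inputs from distinct even cells of each zone. Let $\Pi P$ be the piecewise Lagrange interpolant of $P$ at these points. On a zone $Z$, Rolle's theorem gives
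$$|P-\Pi P|\le\frac{h^{J-1}}{(J-1)!}\int_Z|P^{(J)}|.$$
By (2) and $J!\ge(J/e)^J$,
$$\|P-\Pi P\|\le\frac{h^J\|P^{(J)}\|}{(J-1)!}\le\sqrt2J\Big(\frac{4e^2K^2}{bJ^2}\Big)^J\|P\|\le\frac12\|P\|.$$
Consecutive nodes are at least $h/(4J)$ apart, so the Lagrange basis polynomials are bounded on $Z$ by $(8J)^{J-1}/(J-1)!\le(8e)^J$. Hence $\|\Pi P\|^2\le\tau J(8e)^{2J}\|P\|_n^2$, and
$$\Theta_K^4\le(\tau e^{8J})^4\le C\tau^4e^{32\sqrt\gamma\,\tau}\qquad\text{on }E_b.$$

Split the expectation according to the largest admissible $b$ for which $E_b$ holds. The largest admissible $b$ has $\tau<200\log n$, and contributes at most $C(\log n)^4n^{6400\sqrt\gamma}$. For each smaller $b$ the event $E_{2b}$ fails, so the contribution is at most $C\tau^4e^{32\sqrt\gamma\tau-\tau/10}$. These terms have a bounded sum.

It remains to treat the event that no $E_b$ holds, which has probability at most $e^{-n/5}$. Let $\delta$ be the largest number such that some $K+1$ inputs have mutual distances at least $\delta$. Lagrange's formula gives $\Theta_K\le n(K+1)(2/\delta)^{2K}$. If $K\delta<t$, all inputs lie within $t/K$ of some $K$ of them. Thus $\operatorname{Prob}(K\delta<t)\le n^Kt^{n-K}$ for $t\le1$. Since $n\ge33K$, integration gives $\mathbf E(K\delta)^{-16K}\le1+n^K$, and so $\mathbf E\Theta_K^8\le n^{CK}=e^{o(n)}$. By the Cauchy–Schwarz inequality this last event contributes $o(1)$.

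Choosing $6400\sqrt\gamma<\varepsilon$ completes the proof. □

The loss $n^\varepsilon$ in Lemma 5 must be kept away from the main terms of the risk. For the bias we do this by a dilation argument. The decomposition about the population solution is standard (see [5,11]).

**Proposition 5.** *There is $c_1>0$ such that $\tilde R\le C(\ell^{-2s}+N/n)$ for large $n$ whenever $\ell D\le c_1n\log n$.*

**Proof.** Let $\varepsilon=1/(64(2s+1))$, take $\gamma$ from Lemma 5, and put $c_2=\gamma/64$ and $c_1=\varepsilon c_2/8$. For large $n$, the hypothesis implies $\ell\le n$ and
$$d>c_2n\ \Longrightarrow\ \ell=L\le\tfrac\varepsilon8\log n,\quad\lambda^{-1}\le n^{\varepsilon/8}.\tag{6}$$
In Steps 1–4 we assume $d\le n^{1+\varepsilon}$.

*Step 1: reduction of the degree.* Let $K=\min\{d,\lceil\sqrt{d(L+8\log n)}\,\rceil\}$. Then $\ell\le K$ and $K^2\le4d(\ell+8\log n)\le n^{1+2\varepsilon}$. By Lemma 4, each $f\in\mathcal H_d$ has an approximant $P\in\mathcal H_K$ with
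$$\|f-P\|_\infty\le\sqrt\lambda\,\|f\|_a/n.\tag{7}$$
Write $\|f\|_\lambda^2=\|f\|^2+\lambda\|f\|_a^2$ and $S=\Sigma_\mu+\lambda I$, and set
$$\Phi=S^{-1/2}\phi,\qquad\kappa=\|\Phi\|_2^2,\qquad W=S^{-1/2}(\Sigma_{\hat\mu}+\lambda I)S^{-1/2}.$$
Since $\kappa(x)=\sup_ff(x)^2/\|f\|_\lambda^2$, (3) and (7) give
$$\kappa(x)\le CK(1-|x|+K^{-2})^{-1/2}.\tag{8}$$

Let $\Theta$ be the operator norm of $W^{-1}$, so that $\Theta=\sup_f\|f\|_\lambda^2/(\|f\|_n^2+\lambda\|f\|_a^2)$. If $d\le c_2n$, then $K^2\le\gamma n\log n$, and (7) gives $\Theta\le C(1+\Theta_K)$. Otherwise use (6) and the bound $\Theta\le1+\pi/\lambda$ from Lemma 1(d). In both cases
$$\mathbf E\Theta^4\le Cn^\varepsilon.\tag{9}$$

We also use the following bound, obtained by expanding the fourth power. If $\xi_i$ are independent copies of a random vector with $\|\xi\|_2\le b$ and $\mathbf E\|\xi\|_2^2\le v$, then
$$\mathbf E\Big\|\frac1n\sum_i\xi_i-\mathbf E\xi\Big\|_2^4\le\frac{3v^2}{n^2}+\frac{4b^2v}{n^3}.\tag{10}$$

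*Step 2: the variance.* Let $\bar f$ be the conditional mean of $\tilde f_{\mathbf z}$ given the inputs. The conditional covariance of $a(\tilde f_{\mathbf z})$ is at most $(M^2/n)(\Sigma_{\hat\mu}+\lambda I)^{-1}$. Separating the eigenvalues of $W$ at $1/2$ shows that $W^{-1}\preceq2I+4\Theta(W-I)^2$. Therefore
$$\mathbf E\|\tilde f_{\mathbf z}-\bar f\|^2\le\frac{M^2}n\Big(2\mathcal N(\mu,\lambda)+4\,\mathbf E\big[\Theta\|W-I\|_F^2\big]\Big),$$
where $\|\cdot\|_F$ is the Frobenius norm.

Apply (10) to $\xi=\Phi(x)\Phi(x)^T$. By (8) we may take $b=Cn^{1+2\varepsilon}$ and $v=Cn^{1+3\varepsilon}$. Thus $\mathbf E\|W-I\|_F^4\le Cn^{7\varepsilon}$. Also $\mathcal N(\mu,\lambda)\le CN$ by Proposition 1; for $n<d\le n^{1+\varepsilon}$ this uses (6). With (9) we get
$$\mathbf E\|\tilde f_{\mathbf z}-\bar f\|^2\le C(N+n^{4\varepsilon})/n\le C(\ell^{-2s}+N/n),\tag{11}$$
because $\ell^{-2s}+\ell/n\ge n^{-2s/(2s+1)}$.

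*Step 3: the population error is small near the endpoints.* Let $f_\lambda$ minimize $\|f-m\|^2+\lambda\|f\|_a^2$ over $\mathcal H_d$. Put $h=f_\lambda-g$, with $g$ and $\eta$ from Lemma 2. By Pythagoras' theorem,
$$\|f_\lambda-m\|^2+\|h\|_\lambda^2\le2\eta^2.$$
Let $\theta=1-n^{-3/4}$, $h_\theta(x)=h(\theta x)$ and $\varphi=h-h_\theta$. Testing the normal equations against $\varphi$ gives
$$\int h\varphi\,d\mu+\lambda\sum_j(1-\theta^j)a_j(h)^2=\int(m-g)\varphi\,d\mu-\lambda\sum_{j\le\ell}(1-\theta^j)a_j(g)a_j(h).$$
The sum on the left is nonnegative, and
$$2\int h\varphi\,d\mu\ge\|h\|^2-\|h_\theta\|^2\ge\int_{|x|>\theta}h^2d\mu-2(1-\theta)\|h\|^2.$$
On the right, the second term is at most $2\ell(1-\theta)\eta^2$ in modulus. For the first, note that $\int|P(x)-P(\theta x)|\,d\mu\le(1-\theta)\int|P'|\,d\mu$. So (7) and (3) give
$$\int|\varphi|\,d\mu\le C(1-\theta)K\sqrt{\log2K}\,\eta.$$
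Combining these estimates,
$$\int_{|x|>\theta}(m-f_\lambda)^2d\mu\le Cn^{-1/4+2\varepsilon}\eta^2.$$
By (8), $\kappa\le Cn^{1+2\varepsilon}$ everywhere and $\kappa\le Cn^{7/8+\varepsilon}$ on $[-\theta,\theta]$. Hence
$$\int(m-f_\lambda)^2\kappa\,d\mu\le Cn^{7/8+\varepsilon}\eta^2.\tag{12}$$

*Step 4: the bias.* Now let $\xi_i=(m-f_\lambda)(x_i)\Phi(x_i)$. The normal equations for $\bar f$ and $f_\lambda$ give
$$S^{1/2}a(\bar f-f_\lambda)=W^{-1}\Big(\frac1n\sum_i\xi_i-\mathbf E\xi\Big).$$
Since $|m-f_\lambda|\le\eta+\sqrt{2\kappa}\,\eta$, we may use (10) with $b^2=Cn^{2+4\varepsilon}\eta^2$ and with $v$ given by (12). By (9) and the Cauchy–Schwarz inequality,
$$\mathbf E\|\bar f-f_\lambda\|^2\le Cn^{3\varepsilon-1/16}\eta^2\le C\eta^2.$$
Together with (11) and $\|f_\lambda-m\|^2\le2\eta^2$, this proves the result for $d\le n^{1+\varepsilon}$.

*Step 5: larger degrees.* Let $d>d_0=\lfloor n^{1+\varepsilon}\rfloor$, and let $f^\circ$ be the ridge estimator of degree $d_0$. The two degrees have the same $\ell$, $D$ and $N$.

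The event $\max_i|x_i|>1-n^{-1-\varepsilon/2}$ has probability at most $n^{-\varepsilon/2}$. Since $\|\tilde f_{\mathbf z}\|^2\le\pi M^2/\lambda$, (6) shows that it contributes at most $Cn^{-3\varepsilon/8}\le C\ell^{-2s}$ to the risk.

Off this event, use the normal equations
$$\lambda a_j(\tilde f_{\mathbf z})=\frac1n\sum_i\big(y_i-\tilde f_{\mathbf z}(x_i)\big)x_i^j.$$
The residuals have mean square at most $M^2$, so
$$\sigma:=\sum_{j>d_0}|a_j(\tilde f_{\mathbf z})|\le Mn^2e^{-n^{\varepsilon/2}}.$$
The polynomial $f^\circ$ minimizes $\|f-\tilde f_{\mathbf z}\|_n^2+\lambda\|f-\tilde f_{\mathbf z}\|_a^2$ over $\mathcal H_{d_0}$. Truncating $\tilde f_{\mathbf z}$ shows that this minimum is at most $2\sigma^2$. By Lemma 1(d), $\|f^\circ-\tilde f_{\mathbf z}\|^2\le2\pi\sigma^2/\lambda\le C/n$. The bound already proved for $f^\circ$ finishes the proof. □

We turn to the explosion of the variance. Write $\tilde f_{\mathbf z}(x)=\sum_iw_i(x)y_i$, where the polynomials $w_i$ depend only on the inputs. As in [8,19], we use a polynomial that is small at all inputs and large elsewhere. Here its coefficients must also be controlled, and we must show that the penalty does not remove its peak.

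**Proposition 6.** *Let $\ell'=\min(\ell,n)$. There is $C_1$ such that, if $n$ is large and $\ell'D\ge C_1n\log n$, then with probability at least $1-C/\log n$,*
$$\int\sum_iw_i^2\,d\mu\ge\exp(c\ell'D/n).$$

**Proof.** Put $c_3=1/24576$, $A=\lceil e^{60/c_3}\rceil$, and
$$p=\Big\lceil\frac{3072n}D\Big\rceil,\quad r=\Big\lfloor\frac{\ell'}{30Ap}\Big\rfloor,\quad\beta=pr,\quad q=\Big\lfloor\frac D{2\beta}\Big\rfloor,\quad u=\frac r{8n}.$$
For large $C_1$ and $n$ we have $r\ge c\ell'D/n$ and $r\ge3\log n\ge16$. Also
$$30A\beta\le\min(L,D),\qquad p^2qu\ge96,\qquad8upq\le\tfrac12,\qquad2u\le\beta/D.$$

For integers $\beta\le j<A\beta$ let $Z_j=[1-(2j+1)/D,\,1-2j/D]$. Let $\mathcal J$ be the set of $j$ for which $Z_j$ contains an input. We work on the event that
$$\#\{i:|x_i|>1-4u\}\le r,\qquad\sum_{j\in\mathcal J}\frac1j\ge\frac13\log A.\tag{13}$$
The count is binomial with mean $r/2$. Each $Z_j$ is occupied with probability at least $1-e^{-1/2}>0.39$, and these events are pairwise negatively correlated. So the sum has mean at least $0.39\log A$ and variance at most $1/\beta$. By Chebyshev's inequality, (13) fails with probability at most $C/r$.

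*Step 1: a polynomial hidden from the sample.* List the values $|x_i|>1-4u$, and pad the list with ones to obtain $t_1,\dots,t_r$. By Lemma 1(c), the set of $b\in[1-2u,1-u]$ with
$$\prod_{i=1}^r|b-t_i|\ge(u/8)^r\tag{14}$$
has length at least $u/2$. Fix such a $b$ and define
$$U(v)=\frac{1-T_p(v^q)}{p^2q(1-v)},\qquad g_t(x)=U(x^2/b^2)(x^2-t^2),\qquad g=\prod_{i=1}^r\frac{g_{t_i}}{b^2-t_i^2}.$$
Here $U$ is a polynomial with $U(1)=1$. Thus $g(b)=1$ and $\deg g\le2\beta q\le d$.

The polynomial $g$ vanishes at the inputs with $|x_i|>1-4u$. For $|x|\le1-4u\le t\le1$,
$$|g_t(x)|\le\frac{2b^2}{p^2q}\cdot\frac{t^2-x^2}{b^2-x^2}\le\frac4{p^2q}\le\frac u{24}.$$
With (14) and $b+t_i\ge1$, this gives
$$|g(x_i)|\le3^{-r}\qquad\text{for all }i.\tag{15}$$

The moduli of the coefficients of $T_p$ sum to at most $e^p$, and hence so do those of $U$. For $|z|=1$ and $v=z^2/b^2$ we have $|v|^{pq}\le e^{8upq}\le2$. Therefore
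$$|g_t(z)|\le\frac{|1-T_p(v^q)|}{p^2q}+|U(v)|\,|b^2-t^2|\le13ue^p.$$
It follows that $\|g\|_a\le(104e^p)^r\le e^{2\beta}$.

*Step 2: the estimator reproduces the peak.* Let $h=g-\sum_ig(x_i)w_i$. Then $a(h)=\lambda(\Sigma_{\hat\mu}+\lambda I)^{-1}a(g)$, so
$$\|h\|_a\le e^{2\beta},\qquad|h(x_i)|\le\sqrt n\,\|h\|_n\le\sqrt{n\lambda}\,e^{2\beta}.\tag{16}$$
We claim that $|h(b)|\le1/2$.

Put $\rho=1+\beta/d$. Then $\rho-b\ge\beta/d+u\ge c_3\beta/D$, since $u=c_3\beta/D$ when $d>n$. For $j\in\mathcal J$ choose an input $\xi_j\in Z_j$. We have $\xi_j>0$, $b-\xi_j\ge\beta/D$ and $\rho-\xi_j\le4j/D$. Set $z_0=b/\rho$ and $\zeta_j=\xi_j/\rho$, and form the Blaschke product
$$\mathcal B(z)=\prod_{j\in\mathcal J}\frac{z-\zeta_j}{1-\zeta_jz}.$$
Its factors satisfy
$$0<\frac{z_0-\zeta_j}{1-\zeta_jz_0}\le1-\frac{1-z_0}{1-\zeta_j}\le1-\frac{c_3\beta}{4j}.$$
By (13) and the choice of $A$, $|\mathcal B(z_0)|\le e^{-5\beta}$.

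For distinct $i,j\in\mathcal J$,
$$\frac{|\zeta_i-\zeta_j|}{1-\zeta_i\zeta_j}\ge\frac{|\xi_i-\xi_j|}{2\rho-\xi_i-\xi_j}\ge\frac{|i-j|}{8A\beta}.$$
Consequently
$$|\mathcal B'(\zeta_j)|\ge\Big(\frac{(A\beta)!}{(8A\beta)^{A\beta}}\Big)^2\ge e^{-7A\beta}.$$

The residue theorem gives
$$\frac{h(b)}{\mathcal B(z_0)}=\frac1{2\pi i}\oint_{|z|=1}\frac{h(\rho z)\,dz}{\mathcal B(z)(z-z_0)}+\sum_{j\in\mathcal J}\frac{h(\xi_j)}{\mathcal B'(\zeta_j)(z_0-\zeta_j)}.$$
On the unit circle $|\mathcal B|=1$, and the mean of $|h(\rho z)|$ is at most $\rho^d\|h\|_a\le e^{3\beta}$. Both $1-z_0$ and $z_0-\zeta_j$ are at least $1/n$. Using (16), $\sqrt\lambda\le2e^{-15A\beta}$ and $\beta\ge3\log n$, we obtain
$$|h(b)|\le ne^{-2\beta}+n^{5/2}\sqrt\lambda\,e^{9A\beta}\le\tfrac12.$$

*Step 3: conclusion.* We have shown that $|\sum_iw_i(b)g(x_i)|\ge1/2$. By (15), $\sum_iw_i(b)^2\ge9^r/(4n)$. Integrating over the points $b$ satisfying (14) gives
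$$\int\sum_iw_i^2d\mu\ge\frac{u\,9^r}{16n}\ge\frac{9^r}{8n^2}\ge e^r.\qquad\square$$

**Proof of Theorem 2.** In case (i) we have $\ell\le n$ for large $n$, so Proposition 5 and Theorem 1 apply.

In case (ii), either $\ell'=\ell$ or $\ell'D=n^2$. Hence Proposition 6 applies for large $n$. For $y=\pm M$ as in Proposition 4, the conditional risk given the inputs equals $M^2\int\sum_iw_i^2d\mu$. This proves (ii). □

The explosion is therefore typical of the sample. By Proposition 6 it occurs with probability tending to one, for every regression function, as soon as the conditional variance of $y$ is bounded below.

**Proof of Corollary 1.** For $1\le t\le D$ put
$$\Gamma(t)=t^{-2s}+\frac tn\log\frac{eD}t.$$
Each such $t$ is the value of $\ell$ at $\lambda=e^{1-t}$. Let $t_*=(n/\Lambda)^{1/(2s+1)}$. For large $n$ we have $1\le t_*\le n$, and $t_*^{-2s}=t_*\Lambda/n$.

The second term of $\Gamma$ is increasing. If $t_*\le D$, then $\Lambda/2\le\log(eD/t_*)\le3\Lambda$, so the two terms are comparable at $t_*$. If $t_*>D$, the second term is at most $D/n\le t_*^{-2s}$. In both cases
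$$\min_{1\le t\le T}\Gamma(t)\asymp\min(T,t_*)^{-2s},\qquad1\le T\le D.\tag{17}$$

Theorem 1 and (17) with $T=D$ give the first formula. Theorem 2(i) and (17) with $T=\min(D,c_1n\log n/D)$ give the upper bound in the second.

For its lower bound, Theorem 2(ii) gives $\tilde R\ge M^2/2$ when $\ell D\ge C_1n\log n$. Otherwise $\ell\le n$ for large $n$, and we apply Theorem 1 and (17) with $T=\min(D,C_1n\log n/D)$. □

## 6. Conclusions

The three controls in algorithm (1) have distinct roles. Tuning the degree gives the minimax rate. When the degree is too large by a power of $n$, tuning the penalty loses exactly the factor $(\log n)^{2s/(2s+1)}$, because the penalty is invariant under $x\mapsto x^q$. The uniform bound does not affect the order of the risk while $\ell D\le c_1n\log n$, and is indispensable once $\ell D\ge C_1n\log n$.

These results concern expected risk, uniform inputs and deterministic $\lambda$. Theorem 1 does not cover the nearly interpolating range in which both $d>n$ and $\lambda<e^{1-n}$. Theorem 2 locates the threshold only up to a constant factor.
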